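# Deciding When to Re-Optimize: A Dimension-Free Constant-Factor Rule Under Symmetric Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A test can show that a deployed decision has become suboptimal, but not whether replacing it is worth the cost. We study the problem of minimizing expected optimality gaps plus a fixed cost per switch, when the expected loss is affine in an exogenous drifting state. We propose `MIRROR`, which averages the incumbent's gap at the observed state and at a reflected state, and re-optimizes when these averages sum to half the switching cost. If the future path is conditionally symmetric about the current state, `MIRROR` costs at most 3 times as much as the optimal policy that knows the law of the drift. This holds for every compact decision set, dimension, and horizon. In the same setting, no rule that ignores the law guarantees a factor below 2.54, and a fixed tolerance on the gap guarantees no constant factor. Given point forecasts with jointly symmetric errors, as for any Gaussian state process, a variant achieves factor 4. Finally, we prove a prophet inequality: for i.i.d. centered Gaussian increments, `MIRROR` is within a universal constant factor of the clairvoyant optimum plus one switching cost.

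## 1 Introduction

A districting plan, a capacity allocation, or a trained model stays in service long after it is computed, because replacing it is expensive. Zheng, Wiberg, and Zhu (2026) argue that such a decision should be monitored through its optimality gap. Their procedure, `RADAR`, tests whether the gap exceeds a tolerance $\tau$, and they leave open how $\tau$ should reflect switching costs. Behind this lies the operational question: *which re-optimization times minimize the total of suboptimality and switching costs?* Two obstacles stand in the way.

First, the current gap does not determine the answer. A small gap that lasts for years justifies a switch, while a larger one that soon disappears does not. Second, the optimal policy solves an impulse-control problem. Its state may have thousands of coordinates, and it depends on a drift law that is hard to learn from one trajectory.

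The law affects even which plan to deploy. Suppose three plans have losses $-x$, $0$, and $x$, and that $x$ jumps from zero to a large value of random sign. The plans tie initially. The middle plan must always be replaced, but an outer plan only half the time. With many plans and many directions of drift, one might expect such advantages to compound.

We show that under symmetric drift they do not. Our contributions are as follows. First, for losses affine in the state and drift symmetric about the current state, we give a rule within a factor 3 of the optimal policy. It uses two optimizer calls per period and no model of the drift. Second, we handle trends, mean reversion, and noisy observations through point forecasts, with factor 4 for symmetric errors and a dimension-free bound under a moment condition. Third, for driftless Gaussian random walks, we show that even seeing the whole future gains only a universal constant factor, up to an additive multiple of the switching cost. Lower bounds show how far these statements can be improved.

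*Related Work.* With $N$ decisions and adversarial losses, our problem is a uniform metrical task system. Against the clairvoyant optimum, the best ratio is $2N-1$ for deterministic rules and $\Theta(\log N)$ for randomized ones (Borodin, Linial, and Saks 1992). We use their device of letting phases end inside a period. Balancing running costs against a fixed cost is the classical rent-or-buy idea (Karlin et al. 1994). Cumulative thresholds have also been used for model retraining (Mahadevan and Mathioudakis 2024).

The closest guarantees against an optimal *online* policy use the law of the input. They include cost balancing for inventories (Levi et al. 2007; Levi and Shi 2013) and the dominating-distribution algorithm for paging (Lund, Phillips, and Reingold 1999; Pabbaraju and Vakilian 2025). The latter computes a random choice that outlasts any rival with probability one half. In our setting, symmetry gives the current optimizer a similar property without access to the law.

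Exactly optimal policies are known for special quadratic models. Examples include linear-quadratic planning (Simon 1956), multiproduct menu costs (Alvarez and Lippi 2014), scalar remote estimation (Lipsa and Martins 2011), and martingale tracking with quadratic movement costs (Bhuyan, Mukherjee, and Wierman 2024). We know of no earlier law-free constant factor for arbitrary decision sets with a fixed switching cost. Nor do we know of a dimension-free prophet inequality in that generality. Our reflection is the antithetic variate of Hammersley and Morton (1956), used here to define a stopping time.

## 2 Problem Setup

In periods $t=0,\dots,T$, contexts $X$ follow a distribution $\mathbb P_t$. Decisions lie in a compact metric space $\mathcal Z$, and the objective is
$$
f(z;X,\theta)=c_\theta(z)+\langle\phi_\theta(z),\psi(X)\rangle ,
$$
with $c_\theta,\phi_\theta$ continuous and $\psi(X)\in\mathbb R^d$. We assume no convexity in $z$. For fixed $\theta$, every objective on a finite decision set has this form. So do the quadratic, newsvendor, and districting objectives of Zheng, Wiberg, and Zhu (2026).

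The *state* is $x_t=\mathbb E_{\mathbb P_t}\psi(X)$. Until Corollary 3.6, the rule knows the preference $\theta=\theta^\star$, which we omit. For $x\in\mathbb R^d$, put
$$
\ell(z;x)=c(z)+\langle\phi(z),x\rangle,\qquad V(x)=\min_{z\in\mathcal Z}\ell(z;x),\qquad \Delta(z;x)=\ell(z;x)-V(x).
$$
The value $V$ is concave, and the optimality gap $\Delta(z;\cdot)$ is convex and nonnegative. Minimizers are selected measurably throughout.

The state is adapted to a filtration $(\mathcal F_t)$, and decisions affect neither. A *policy* chooses an $\mathcal F_t$-measurable decision $z_t$ in each period, with $z_0$ free of charge. For a switching cost $K>0$, define
$$
\mathrm{cost}=\sum_{t=1}^T\Big[\Delta(z_t;x_t)+K\,\mathbf 1\{z_t\ne z_{t-1}\}\Big].
$$
We use two benchmarks:
$$
\mathrm{OPT}=\inf_{\text{policies}}\mathbb E[\mathrm{cost}],\qquad 
\mathrm{PRO}=\mathbb E\Big[\min_{z_0,\dots,z_T}\mathrm{cost}\Big].
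$$
The first knows the law of the state. The second, the prophet, knows its path. A rule is *law-free* if it uses only $(\mathcal Z,\ell,K,T)$, the states observed so far, and possibly private randomness.

**Remark 2.1 (Noisy observations).** If the true moment vector $\mu_t$ is integrable but hidden, take $x_t=\mathbb E[\mu_t\mid\mathcal F_t]$. Every policy satisfies
$$
\mathbb E\Delta(z_t;\mu_t)=\mathbb E\Delta(z_t;x_t)+\mathbb E[V(x_t)-V(\mu_t)].
$$
The last term is nonnegative and does not depend on the policy. Guarantees against $\mathrm{OPT}$ for $(x_t)$ therefore also hold for the true gaps.

## 3 Proposed Method

### 3.1 The Mirror Rule

`MIRROR` runs in phases, the first starting at $s=0$.

*Step 1: Optimization.* At the start $s$ of a phase, deploy $A\in\arg\min_z\ell(z;x_s)$.

*Step 2: Reflection.* In each later period $t$, form the mirror state $\tilde x_t=2x_s-x_t$ and compute
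$$
J_{s,t}=\tfrac12\big[\Delta(A;x_t)+\Delta(A;\tilde x_t)\big]=V(x_s)-\tfrac12\big[V(x_t)+V(\tilde x_t)\big].
$$

*Step 3: Trigger.* Start a new phase in the first period $t$ with
$$
\sum_{u=s+1}^tJ_{s,u}\ge K/2 .
$$
The new decision is used in that period.

The trigger fires at the same time on a path and on its reflection. This lets us compare the rule with any competitor on pairs of paths.

*Forecast Extension.* Suppose an $\mathcal F_s$-measurable forecast $m_{s,t}$ of $x_t$ is available, with $m_{s,s}=x_s$. We now reflect about the forecast:
$$
\tilde x_t=2m_{s,t}-x_t,\qquad J_{s,t}=V(m_{s,t})-\tfrac12\big[V(x_t)+V(\tilde x_t)\big]\ge0 .
$$
Identify period $t$ with the interval $(t-1,t]$, and round real time subscripts up. A phase may start at a real time $\sigma<T$, the first at $\sigma=0$. With $s=\lceil\sigma\rceil$, let
$$
F(u)=\min_{z\in\mathcal Z}\int_\sigma^u\Delta(z;m_{s,v})\,dv,\qquad u^\star=\max\{u\in[\sigma,T]:F(u)\le K/2\}.
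$$
The phase's plan $A$ attains $F(u^\star)$, so it is optimal for the average forecast over $(\sigma,u^\star]$. The phase ends at $T$ or, if earlier, at the first $u$ with
$$
F(u)+\int_\sigma^uJ_{s,v}\,dv=K/2. \tag{1}
$$
The left side vanishes on $[\sigma,s]$, so each period meets at most two phases. In period $t$, deploy whichever of their plans is better at $x_t$. Take $z_0$ to be the first plan.

### 3.2 Theoretical Guarantees

Since $\ell$ is affine in the state, every decision $z$ satisfies
$$
\tfrac12\big[\Delta(z;x_t)+\Delta(z;\tilde x_t)\big]
=\underbrace{\Delta(z;m_{s,t})}_{\text{foreseeable}}+\underbrace{J_{s,t}}_{\text{the same for all }z}. \tag{2}
$$
Thus no decision chosen in period $s$ can avoid $J_{s,t}$ on both paths. Proofs of all results are in Appendix A.

*Regularity Conditions.* Write $\mathbb E_s$ for expectation given $\mathcal F_s$. We use one of two assumptions.

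**Assumption 3.1 (Symmetric drift).** For every $s$, conditionally on $\mathcal F_s$, the path of errors $(x_t-m_{s,t})_{t>s}$ has the same law as its negative.

We call the forecasts *flat* if $m_{s,t}=x_s$. Independent symmetric increments satisfy the assumption with flat forecasts. They may be heavy-tailed, differently distributed in different periods, and dependent across coordinates. The assumption also holds, with $m_{s,t}=\mathbb E_sx_t$, whenever the states and the observations generating $(\mathcal F_t)$ are jointly Gaussian.

**Assumption 3.2 (Moment condition).** The states are square-integrable and $m_{s,t}=\mathbb E_sx_t$. For some $\kappa\ge1$, all $s<t$, and all $w\in\mathbb R^d$,
$$
\mathbb E_s\langle w,x_t-m_{s,t}\rangle^2\le\kappa\big(\mathbb E_s|\langle w,x_t-m_{s,t}\rangle|\big)^2 .
$$

This concerns only one-dimensional marginals. By Hölder's inequality, it holds if their conditional kurtosis is at most $\kappa$.

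**Theorem 3.3 (Constant-factor optimality).** *Suppose Assumption 3.1 holds.*

*(a) With flat forecasts, Steps 1–3 give $\mathbb E[\mathrm{cost}]\le3\,\mathrm{OPT}$.*

*(b) With general forecasts, the forecast extension gives $\mathbb E[\mathrm{cost}]\le4\,\mathrm{OPT}$.*

*(c) With flat forecasts, triggering instead when $\sum_{u=s+1}^t\Delta(A;x_u)\ge K$ gives $\mathbb E[\mathrm{cost}]\le4\,\mathrm{OPT}$.*

Part (c) gives a direct calibration of gap monitoring to switching costs: sum the gaps since the last re-optimization and compare the sum with $K$.

**Theorem 3.4 (Drift without symmetry).** *Suppose Assumption 3.2 holds. In the forecast extension, replace (1) by ending the phase at $u^\star$ or when $\int_\sigma^u\Delta(A;x_v)\,dv$ reaches $1200\kappa K$, whichever comes first. Then, for a universal constant $C$,*
$$
\mathbb E[\mathrm{cost}]\le C\kappa^2(\mathrm{OPT}+K).
$$

The pairing argument says nothing about a prophet, who may hold different decisions on a path and on its reflection. For Gaussian random walks, a different argument gives the comparison.

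**Theorem 3.5 (Prophet inequality).** *There is a universal constant $C$ with the following property. If $x_0$ is fixed and the increments $x_t-x_{t-1}$ are i.i.d. $\mathcal N(0,\Sigma)$, then Steps 1–3 give*
$$
\mathbb E[\mathrm{cost}]\le C(\mathrm{PRO}+K)
$$
*for every $\mathcal Z$, $\ell$, $d$, $\Sigma$, $K$, and $T$.*

The worst-case ratio $\Theta(\log N)$ for $N$ decisions thus becomes a constant when the losses follow driftless Gaussian random walks, however they are correlated.

Finally, we return to latent preferences. An auditor chooses the re-optimization times, and at those times the decision maker optimizes with the true preference.

**Corollary 3.6 (Latent preferences).** *Suppose Assumption 3.1 holds with flat forecasts.*

*(a) Let the auditor run Step 3 with statistics $\hat J$ computed from an $\mathcal F_0$-measurable estimate $\hat\theta$. Suppose $J_{s,t}\le\gamma\hat J_{s,t}+\varepsilon$ and $\hat J_{s,t}\le\gamma J_{s,t}+\varepsilon$ almost surely for all $s<t$, where $\gamma\ge1$ and $\varepsilon\ge0$. Then $\mathbb E[\mathrm{cost}]\le3\gamma\,\mathrm{OPT}+3\varepsilon T$.*

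*(b) Let $\pi$ be a finitely supported distribution on preferences, and let the auditor use the $\pi$-average of their statistics $J$. The $\pi$-average expected cost is at most 3 times that of any adapted schedule common to all preferences. The competing schedule pays $K$ per scheduled update, and each preference may choose its own decisions at those updates.*

Part (a) requires the statistics only up to a constant factor. Part (b) requires no identification.

## 4 Lower Bounds

A *fixed-tolerance rule* re-optimizes exactly when $\Delta(z_{t-1};x_t)>\tau$. It is the noiseless version of acting on a test of decision adequacy. We say a rule *has factor $r$* on a class of problems if $\mathbb E[\mathrm{cost}]\le r\,\mathrm{OPT}+CK$ throughout the class, for some constant $C$.

**Theorem 4.1.**

*(a) For independent symmetric increments, no law-free rule, even a randomized one, has factor below $1/(1-e^{-1/2})>2.54$.*

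*(b) For infinitely many $T$, some problem with independent symmetric increments has $\mathrm{OPT}\le2K$, while every fixed-tolerance rule has expected cost at least $KT^{1/3}/3$.*

*(c) For $\kappa\ge3$, no law-free rule has factor below $\kappa/2$ on martingales satisfying Assumption 3.2.*

*(d) No policy has the guarantee of Theorem 3.5 for all independent centered Gaussian increments, or for all i.i.d. symmetric increments.*

By (b), a fixed tolerance can fail even when it is tuned with full knowledge of the law. By (c), unbiased forecasts alone do not suffice for a constant factor.

## 5 Discussion and Future Work

For affine losses and symmetric drift, a point forecast and an optimizer suffice to time re-optimizations within a small constant factor. Neither the covariance of the drift nor the solution of a control problem is needed.

The results assume exogenous drift and a switching cost that does not depend on how much the decision changes. They do not cover risk measures such as CVaR, which are not affine in the distribution. The best law-free factor lies between 2.54 and 3, and the best dependence on $\kappa$ between linear and quadratic. We determine neither. The constants in Theorems 3.4 and 3.5 are very large, and we have not evaluated the rules empirically.

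## A Theoretical Proofs

Each phase starts in a period $s$ that is a stopping time. We condition on $\mathcal F_s$, applying the assumptions separately on each event $\{s=j\}$. For a nonnegative function $Z$ of the future path, $\tilde Z$ denotes its value on the reflected path. Assumption 3.1 gives $\mathbb E_sZ=\mathbb E_s[(Z+\tilde Z)/2]$. We call $(Z+\tilde Z)/2$ the *paired average* of $Z$.

Fix a competing policy. Let $B$ be its decision in period $s$, which is $\mathcal F_s$-measurable. To a phase $(\sigma,\sigma']$, charge the competitor's gap integrated over that interval and its switches in periods $s<t\le\lceil\sigma'\rceil$. Different phases receive disjoint charges. The competitor either makes such a switch or keeps $B$, so the charge is at least
$$
\min(K,R),\qquad R=\int_\sigma^{\sigma'}\Delta(B;x_v)\,dv .
$$
By subadditivity,
$$
\tfrac12\big[\min(K,R)+\min(K,\tilde R)\big]\ge\min\big(K/2,\ (R+\tilde R)/2\big). \tag{3}
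$$

### A.1 Symmetric Drift

**Proof of Theorem 3.3.** (a) For a phase $(s,s']$, let
$$
S=\min\Big(K/2,\ \sum_{t=s+1}^{s'}J_{s,t}\Big).
$$
Reflection preserves each $J_{s,t}$. Hence it preserves $s'$, $S$, and whether the trigger fires. By (2) and (3), the competitor's expected charge is at least $\mathbb E_sS$.

If the trigger fires, the rule pays at most $K+\sum_{s<t<s'}\Delta(A;x_t)$. The paired average of this bound is $K+\sum_{s<t<s'}J_{s,t}\le3K/2=3S$. If the trigger does not fire, the paired average of the rule's cost is $S$. Summing expectations over the at most $T$ phases proves (a).

(b) Let $S=F(\sigma')+\int_\sigma^{\sigma'}J_{s,v}\,dv\le K/2$. Reflection preserves $\sigma'$ and $S$. By (2), $(R+\tilde R)/2\ge S$, so the expected charge is again at least $\mathbb E_sS$.

The deployed decisions pass through the plans in order, so the number of switches is at most the number of phases that end by (1). In each period, the deployed gap is at most the integrated gap of the plans. We may therefore assign to the phase the cost $\int_\sigma^{\sigma'}\Delta(A;x_v)\,dv$, plus $K$ if $S=K/2$. The paired average of the integral is
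$$
\int_\sigma^{\sigma'}\Delta(A;m_{s,v})\,dv+\int_\sigma^{\sigma'}J_{s,v}\,dv .
$$
Since $F(\sigma')\le K/2$, we have $\sigma'\le u^\star$, and both terms are at most $K/2$. If $S=K/2$, the total is at most $2K=4S$. Otherwise $\sigma'=u^\star=T$, and the total is $S$. Sum over phases.

(c) By (2), in every period,
$$
\Delta(B;x_t)+\Delta(B;\tilde x_t)\ge\Delta(A;x_t)+\Delta(A;\tilde x_t).
$$
Suppose the trigger fires on at least one of the two paths. Summing up to the earlier firing time gives $R+\tilde R\ge K$. Over the pair, the competitor is charged at least $K$ and the rule pays at most $4K$. If neither trigger fires, the rule pays some $a<2K$ over the pair. The competitor is then charged at least $\min(K,a)\ge a/2$. Sum over phases. ∎

**Proof of Corollary 3.6.** (a) Reflection also preserves $\hat J$. Define $S$ from the true $J$ as in the proof of Theorem 3.3(a), so the competitor's expected charge is at least $\mathbb E_sS$. In a phase of length $L$, the paired average of the rule's gaps is at most
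$$
\min\Big(\sum_tJ_{s,t},\ \gamma K/2+\varepsilon L\Big)\le\gamma S+\varepsilon L.
$$
If the trigger fires, then $K/2\le\gamma\sum_tJ_{s,t}+\varepsilon L$, which gives $K\le2\gamma S+2\varepsilon L$. Add the two bounds and sum over phases.

(b) Apply Theorem 3.3(a) to decisions $(z_\theta)_{\theta\in\operatorname{supp}\pi}$ with loss $\sum_\theta\pi(\theta)\ell_\theta(z_\theta;x)$. ∎

### A.2 Drift Without Symmetry

**Proof of Theorem 3.4.** Put $\Lambda=1200\kappa K$. On $[\sigma,s]$, the realized gap of $A$ equals its forecast gap and integrates to at most $K/2$. Also $u^\star>s$ unless $s=T$. Thus each period still meets at most two phases, and each phase costs at most $\Lambda+K$.

Fix a phase. All expectations and norms below are conditional on $\mathcal F_s$. Let $z_v^\circ$ be optimal at $m_{s,v}$, and define
$$
g_v=\ell(B;x_v)-\ell(A;x_v),\qquad g'_v=\ell(B;x_v)-\ell(z^\circ_v;x_v),
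$$
$$
Y_v=\max(0,g_v,g_v'),\qquad y_v=\mathbb EY_v,\qquad a_v=\Delta(A;m_{s,v}).
$$
Then $Y_v\le\Delta(B;x_v)$ and $y_v\ge\mathbb Eg'_v=\Delta(B;m_{s,v})$.

Each $g\in\{g_v,g_v'\}$ satisfies $-a_v\le\mathbb Eg\le y_v$. Hence
$$
\mathbb E|g-\mathbb Eg|=2\,\mathbb E(g-\mathbb Eg)_+\le2(y_v+a_v).
$$
Assumption 3.2 gives $\|g_+\|_2\le y_v+\|g-\mathbb Eg\|_2\le3\sqrt\kappa\,(y_v+a_v)$. Using also $\mathbb Eg_-=\mathbb Eg_+-\mathbb Eg$, we obtain
$$
\|Y_v\|_2\le6\sqrt\kappa\,(y_v+a_v),\qquad \mathbb E(g_v)_-\le y_v+a_v. \tag{4}
$$

Let $u_0$ be the first $u\le u^\star$ with $\int_\sigma^uy_v\,dv=K/2$. If there is none, then $F(u^\star)<K/2$, so $u^\star=T$, and we set $u_0=T$. In both cases $\int_\sigma^{u_0}(y_v+a_v)\,dv\le K$. By (4) and Markov's inequality, the event
$$
\mathcal E=\Big\{\int_\sigma^{u_0}(g_v)_-\,dv\le\Lambda-K\Big\}
$$
fails with probability at most $1/(1199\kappa)$. On $\mathcal E$, a phase that ends before $u_0$ has $R=\Lambda+\int_\sigma^{\sigma'}g_v\,dv\ge K$.

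Suppose $\int_\sigma^{u_0}y_v\,dv=K/2$. By (4) and Minkowski's inequality, $\|\int_\sigma^{u_0}Y_v\,dv\|_2\le6\sqrt\kappa K$. The Paley–Zygmund inequality then gives
$$
\Pr\Big(\int_\sigma^{u_0}Y_v\,dv\ge K/4\Big)\ge\frac1{576\kappa}.
$$
When this event and $\mathcal E$ both hold, $R\ge K/4$, whether or not the phase reaches $u_0$. In the remaining case $u_0=T$, and on $\mathcal E$ either $R\ge K$ or the phase is the last.

So with conditional probability at least $1/(1200\kappa)$, the phase is the last or its charge is at least $K/4$. The expected number of phases is therefore at most $1200\kappa(1+4\,\mathrm{OPT}/K)$. Multiply by $\Lambda+K$. ∎

### A.3 The Prophet Inequality

We use two published inequalities.

- **Hypercontractivity** (Nelson 1973, in its two-function form). Let $U,U'$ be jointly Gaussian and centered, with common covariance $\Gamma$ and cross-covariance $\rho\Gamma$, where $0\le\rho\le1$. For $h\ge0$ and $q\ge1+\rho$, we have $\mathbb E[h(U)h(U')]\le(\mathbb E\,h(U)^q)^{2/q}$.
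- **Borell's lemma** (Borell 1974). Let $U$ be centered Gaussian and let $\mathcal C$ be a closed symmetric convex set with $\Pr(U\in\mathcal C)\ge3/4$. Then $\Pr(U\notin t\mathcal C)\le3^{-t/2}$ for $t\ge1$.

We also use Lévy's reflection argument. If $w$ lies outside a convex set and $\xi$ is symmetric, then $w+\xi$ lies outside it with probability at least $1/2$. Indeed, the set cannot contain both $w+\xi$ and $w-\xi$.

Use the natural filtration, and extend the walk and the rule beyond $T$. For a phase starting at $s$ with decision $A$, write
$$
W_u=x_{s+u}-x_s,\qquad H(w)=\Delta(A;x_s+w),\qquad Q_k=\min_{z\in\mathcal Z}\sum_{u=1}^k\Delta(z;x_s+W_u).
$$
The function $H$ is convex and nonnegative, with $H(0)=0$. For every $z$, the function $r_z(w)=\Delta(z;x_s+w)$ differs from $H$ by an affine function. The quantity $Q_k$ is nondecreasing in $k$. Every decision sequence, including the prophet's, pays at least $\min(K,Q_k)$ in periods $s+1,\dots,s+k$.

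The first lemma says that if the incumbent is likely to develop a gap, then with comparable probability no single decision avoids one.

**Lemma A.1.** *Let $c_0=1/4000$, $a>0$, and $0<p\le1$. If $\Pr(\max_{u\le k}H(W_u)\ge a)\ge p$, then*
$$
\Pr(Q_{4k}\ge c_0\,p\,k\,a)\ge c_0\,p .
$$

*Proof.* For $j=1,2,3$, let $U_j$ be the average of $W_u$ over $jk<u\le(j+1)k$. Every scalar linear combination of the increments has covariance $v\Sigma$, where $v$ is the sum of the squared coefficients. Call $v$ its variance. The variance of $U_j$ is
$$
v_j=jk+\sum_{i=1}^k(i/k)^2 .
$$
The variance of $(1-\lambda)U_1+\lambda U_3$ is at most $(v_1+v_3)/2=v_2$ at $\lambda=1/2$, and exceeds $v_2$ at $\lambda=1$. Choose $\lambda\in[1/2,1)$ where it equals $v_2$, and set
$$
U=U_2,\qquad U'=(1-\lambda)U_1+\lambda U_3,\qquad \bar U=\tfrac12(U+U'),
$$
$$
G=\tfrac12\big[H(U)+H(U')\big]-H(\bar U)\ge0 .
$$
Replacing $H$ by $r_z$ leaves $G$ unchanged. Since $r_z$ is convex and nonnegative,
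$$
\sum_{u\le4k}r_z(W_u)\ge k\sum_{j=1}^3r_z(U_j)\ge k\big[r_z(U)+r_z(U')\big]\ge2kG .
$$
Hence $Q_{4k}\ge2kG$, and it remains to bound $G$ from below.

The increments in $(3k,4k]$ contribute $\lambda^2\sum_i(i/k)^2\ge k/12$ to the variance of $U-U'$. Write the variance of $\bar U$ as $\alpha^2v_2$. Since $v_2\le3k$, the parallelogram identity gives $\alpha^2\le1-1/144$, so $1/\alpha\ge1+1/288$.

The correlation of $U$ and $U'$ is $\rho=2\alpha^2-1$. It is nonnegative because both have nonnegative coefficients. For $\beta>0$, apply hypercontractivity with $h=e^{-\beta H/2}$ and $q=2\alpha\ge1+\rho$:
$$
\mathbb E\,e^{-\beta[H(U)+H(U')]/2}\le\big(\mathbb E\,e^{-\alpha\beta H(U)}\big)^{1/\alpha}\le\big(\mathbb E\,e^{-\beta H(\bar U)}\big)^{1/\alpha}. \tag{5}
$$
The second step holds because $H(\alpha U)\le\alpha H(U)$ and $\alpha U$ has the law of $\bar U$.

At the first $u\le k$ with $H(W_u)\ge a$, the vector $\bar U-W_u$ is conditionally symmetric. Lévy's argument for the convex set $\{H<a\}$ gives $\Pr(H(\bar U)\ge a)\ge p/2$. Thus $\mathbb E\,e^{-H(\bar U)/a}\le1-p/4$. By continuity, choose $\beta\in(0,1/a]$ with $y:=\mathbb E\,e^{-\beta H(\bar U)}=1-p/4$. By (5),
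$$
\mathbb E\min(1,\beta G)\ge\mathbb E\big[e^{-\beta H(\bar U)}(1-e^{-\beta G})\big]\ge y-y^{1/\alpha}\ge\frac{y(1-y)}{288}\ge\frac p{1536}\ge2c_0p .
$$
Therefore $\beta G\ge c_0p$ with probability at least $c_0p$. On that event, $Q_{4k}\ge2kG\ge c_0pka$. ∎

Lemma A.1 may place the prophet's payment long after the phase ends, where many phases could share it. The next lemma places it inside the phase, up to a bounded overhang. Let $L$ be the length of the phase: the first $l$ with $\sum_{u\le l}[H(W_u)+H(-W_u)]\ge K$, or $\infty$ if there is none.

**Lemma A.2.** *There are universal constants $M\in\mathbb N$ and $c_1\in(0,1]$ such that, with conditional probability at least $c_1$, either $L=\infty$ or $Q_{\max(L,4M)}\ge c_1K$.*

*Proof.* Let $\epsilon=c_0/16$, and fix $M\ge64$ with $2M\,3^{-\sqrt M/16}\le\epsilon/4$. Let $n$ be the least integer with $\Pr(L\le n)\ge\epsilon$. If there is none, then $\Pr(L=\infty)\ge1-\epsilon$ and we are done. Otherwise $\Pr(L<n)<\epsilon$. By symmetry, the event
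$$
\mathcal A=\Big\{L\le n,\ \sum_{u\le L}H(W_u)\ge K/2\Big\}
$$
has probability at least $\epsilon/2$.

*Case 1: $n\le M$.* On $\mathcal A$, we have $\max_{u\le n}H(W_u)\ge K/(2n)$. Lemma A.1 gives $Q_{4M}\ge Q_{4n}\ge c_0\epsilon K/4$ with probability at least $c_0\epsilon/2$.

For $n>M$, put $k=\lfloor n/4\rfloor\ge n/8$ and $a=K/(8Mn)$.

*Case 2: $n>M$ and $\Pr(H(W_k)\ge a)\ge1/8$.* Lemma A.1 gives $Q_n\ge c_0K/(512M)$ with probability at least $c_0/8=2\epsilon$. With probability at least $\epsilon$, this holds together with $L\ge n$.

*Case 3: $n>M$ and $\Pr(H(W_k)\ge a)<1/8$.* The closed symmetric convex set
$$
\mathcal C=\{w:H(w)\le a,\ H(-w)\le a\}
$$
contains $W_k$ with probability at least $3/4$. Let $b=\lceil n/M\rceil\le2n/M$. Let $\mathcal E$ be the event that
$$
2(W_u-W_{jb})\in\mathcal C\quad\text{for all }0\le j<M\text{ and }jb\le u\le(j+1)b .
$$
The vector $2W_b$ has the law of $W_k/t$, where $t=\frac12\sqrt{k/b}\ge\sqrt M/8\ge1$. Lévy's argument in each block, followed by Borell's lemma, gives
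$$
\Pr(\mathcal E^c)\le2M\Pr(2W_b\notin\mathcal C)\le2M\,3^{-\sqrt M/16}\le\epsilon/4 .
$$

Work on $\mathcal A\cap\mathcal E$, which has probability at least $\epsilon/4$. There $W_u\in\mathcal C$ for $u\le b$, and $2ba<K$, so $L>b$. Fix any decision $z$, which may depend on the path. Put $R_z=\sum_{u\le L}r_z(W_u)$ and $D=H-r_z$. The function $D$ is affine, and $-r_z\le D\le H$. For $1\le u\le b$,
$$
0\le-D(0)=D(2W_u)-2D(W_u)\le a+2r_z(W_u).
$$
Averaging over these $u$ gives $-D(0)\le a+2R_z/b$.

Every $W_u$ with $u\le n$ is a sum of $M$ vectors $w_j\in\mathcal C$, some possibly zero. Therefore
$$
D(W_u)=\sum_{j=1}^MD(w_j)-(M-1)D(0)\le2Ma+2MR_z/b .
$$
Sum over $u\le L\le n$, and use $n/b\le M$ and $2Mna=K/4$:
$$
\frac K2\le\sum_{u\le L}H(W_u)=R_z+\sum_{u\le L}D(W_u)\le\frac K4+(1+2M^2)R_z .
$$
This holds for every $z$, so $Q_L\ge K/(12M^2)$.

Take $c_1$ to be the smallest of the probabilities and coefficients of $K$ obtained in the three cases. ∎

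**Proof of Theorem 3.5.** Let $\nu$ be the number of phases starting before $T$. The proof of Theorem 3.3(a) gives $\mathbb E[\mathrm{cost}]\le\frac32K\,\mathbb E\nu$. Call such a phase *marked* if the event of Lemma A.2 occurs. The expected number of marked phases is at least $c_1\mathbb E\nu$.

Give each phase the window $(s,\,s+\max(L,4M)]$. A period lies in at most $4M+1$ windows: that of its own phase, and those of phases starting in the preceding $4M$ periods. In particular, at most $4M+1$ windows contain period $T+1$. In every other marked window, the prophet pays at least $c_1K$. Hence
$$
c_1\mathbb E\nu\le(4M+1)\Big(1+\frac{\mathrm{PRO}}{c_1K}\Big),
$$
which proves the theorem. ∎

### A.4 Lower Bounds

**Proof of Theorem 4.1.** Take $K=1$ and $x_0=0$ throughout.

(a) We adapt the rent-or-buy lower bound. Let $\mathcal Z=\{1,\dots,N\}^n$ and $\ell(z;x)=\sum_{r=1}^nx(r,z_r)$. Put $\delta_r=\delta^{n+1-r}$ for a small $\delta>0$. There are $n$ consecutive rounds, and round $r$ lasts $G_r$ periods. It opens with the increment $\pm\delta_r(e_{r,j_r}-e_{r,i_r})$, with a fair sign. All other increments are zero.

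Each choice of the durations and pairs defines a law with independent symmetric increments. We average over these laws, drawing all parameters independently. The pair $i_r\ne j_r$ is uniform, and $G_r\ge1$ is geometric with mean $1/\delta_r$.

A law-free rule enters round $r$ with its $r$th coordinate outside $\{i_r,j_r\}$ with probability $1-2/N$. It then pays at least $\delta_r$ per period until it switches. If it waits $j\le\infty$ periods before switching, its expected cost in the round is at least
$$
\delta_r\sum_{0\le i<j}(1-\delta_r)^i+(1-\delta_r)^j=1 .
$$
If only $h$ periods remain before the horizon, the bound is $1-(1-\delta_r)^h$. As $T\to\infty$, the rule's average cost is therefore at least $n(1-2/N)-o(1)$.

A policy that knows the law starts at $(i_1,\dots,i_n)$. An unfavorable sign creates a gap $2\delta_r$, which it corrects at once if $2\delta_rG_r>1$. After the last round it switches to an optimum. Gaps carried into later rounds cost at most $2n^2\delta$ on average. Its average cost is thus at most
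$$
\sum_r\mathbb E\min(\delta_rG_r,\tfrac12)+2n^2\delta+1\ \longrightarrow\ n(1-e^{-1/2})+1\qquad(\delta\to0).
$$
Let $T\to\infty$, then $\delta\to0$, then $n,N\to\infty$.

In the remaining parts, $\mathcal Z=\{0,1\}^d$ and $\ell(z;x)=\langle z,x\rangle$.

(b) Let $d=n+1$, $T=n^3+n$, and $\delta=n^{-2}$. One coordinate receives a fair $\pm\delta$ shock in period 1. The others receive one such shock each, one per period, in the last $n$ periods. Correcting only the first shock costs at most $1+n^2\delta=2$.

If $\tau\ge\delta$, the rule leaves the first shock uncorrected for $n^3$ periods, at expected cost $n/2$. If $\tau<\delta$, each later shock causes a switch with probability at least $1/2$, again at expected cost at least $n/2$. Finally, $n/2\ge T^{1/3}/3$.

(c) Let $d=T$ and $p=1/\kappa$. The increments are $\eta_t\xi_te_t$, where the $\eta_t$ are fixed signs. The $\xi_t$ are independent, equal to $1$ with probability $1-p$ and to $-(1-p)/p$ otherwise. They are centered with kurtosis at most $1/p$. Their linear combinations have kurtosis at most $\max(3,1/p)=\kappa$, so Assumption 3.2 holds.

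A policy that knows $\eta$ starts with the likely choice in each coordinate and pays at most $pT$ in expectation. For uniformly random $\eta$, each shock has a fair sign given the past and magnitude at least 1. Every law-free rule then pays at least $T/2$ on average. Let $T\to\infty$.

(d) First take $d=T$ and increments $\xi_te_t$, with independent standard normal $\xi_t$. The prophet sets every coordinate correctly in advance and pays zero. Every policy pays at least $T\Pr(\xi_1\ge1)$ in expectation.

Next take $d=T^3$, with $T\ge2$, and i.i.d. increments uniform on $\{\pm e_1,\dots,\pm e_d\}$. The prophet pays zero unless a coordinate repeats, which has probability at most $1/T$. It never pays more than $T$, so $\mathrm{PRO}\le1$. In each period, with probability at least $1/4$, the shock hits a new coordinate with the sign unfavorable to the current decision. Every policy therefore pays at least $T/4$ in expectation. ∎
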